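# The Price of Constant Processing Times in Computation and Communication Co-Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the co-design model of Tripathi, Ballotta, Carlone and Modiano, agents process measurements locally and send them over one reliable, non-preemptive channel. Each agent pays a cost determined by the processing time and the age of its last delivered update, and its processing time never changes. We ask how much is lost by not choosing it anew for every update. Let $R$ be the ratio of the longest to the shortest transmission time. Suppose that costs have growth order $d$: multiplying the age by $\lambda\ge1$ multiplies the cost by at most $\lambda^d$. We prove that the worst-case loss is a factor $\Theta_d(R^{d^2/(2d+1)})$, however many agents there are. For concave costs this is $\Theta(R^{1/3})$. If each cost is an accuracy term plus an age term, the loss is $O_d(1)$. We also study how to choose constant processing times. A single Lagrange price can miss the best choice by a factor $\Omega_d(R^{d^2/(d+1)})$. For fixed $d$, length-dependent prices give a constant-factor approximation in time polynomial in the input size and $R$. Unless P = NP, the dependence on $R$ cannot be removed, even for concave costs.

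**Index Terms:** Age of Information; co-design; non-preemptive scheduling; approximation algorithms.

## I. Introduction

A robot that reports to a base station can send a quick estimate, or compute for longer and send a better one. When several robots share a channel, this choice interacts with the transmission schedule. Tripathi, Ballotta, Carlone and Modiano [1] formalized the joint problem using the Age of Information (AoI). They assign one processing time to each agent by pricing channel use, and then schedule with a Whittle index.

Keeping one processing time per agent looks harmless, but there is a reason to change it. While one agent sends a long update, the others cannot be heard. An agent that knows this silence is coming can first send a carefully processed update that stays useful for longer. For the rest of the time it can send quick ones. An agent with a constant processing time must be either always careful or always quick.

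In this work, we determine how much this restriction can cost.

**Related Work.** The index policy of [1] builds on [2]. Processing times that vary between updates have been optimized for a single source [3]. Shisher et al. [4] consider both fixed and time-varying feature lengths in remote inference, with optimal policies for one source and a heuristic for several. We know of no worst-case comparison between constant and varying choices for agents sharing a non-preemptive channel.

For given update lengths and linear costs, Kenyon and Schabanel [5] obtained a 3-approximation for the closely related data broadcast problem. The idea of accounting separately for the delay that long messages impose on others goes back to their work. Other constant-factor guarantees for linear AoI cover random arrivals [6] and updates whose packets may be interleaved [7]. Mukherjee et al. [8] observe that the decoupling in [1] ignores the duration of other agents' transmissions, and propose another index heuristic. The works [5]–[8] do not choose processing times, and we know of no approximation guarantee for the co-design problem itself.

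**Contributions.** Our results concern a reliable, non-preemptive channel and costs of growth order $d$. First, we give a formula for the optimal cost under constant processing times, accurate up to a factor depending only on $d$ (Section III).

Second, we prove our main result: the worst-case price of constant processing times is $\Theta_d(R^{d^2/(2d+1)})$ (Section IV). Two agents suffice for the lower bound. For the upper bound, we freeze an adaptive policy at a random slot and control the resulting channel load with the Hardy–Littlewood maximal inequality [9].

Third, we give a constant-factor approximation for the problem of [1]. For fixed $d$, it runs in time polynomial in the input size and $R$, and the dependence on $R$ is necessary unless P = NP (Section V). Section VI applies the results to mapping, ride sharing and tracking.

## II. Problem Formulation

Time is slotted and there are $N$ agents. Agent $i$ has a finite set $\mathcal T_i$ of positive integer processing times. An update processed for $\tau$ slots occupies the channel for $r_i(\tau)\ge1$ consecutive slots, where $r_i$ is monotone. Transmissions never overlap, cannot be interrupted and always succeed. The channel may idle. Let $r_{\min}$ and $r_{\max}$ be the extreme lengths over all agents and processing times, and let $R=r_{\max}/r_{\min}$.

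In the slot after such an update is delivered, the AoI $A_i(t)$ equals $\tau+r_i(\tau)$. It then grows by one per slot until the next delivery. Agent $i$ pays $J_i(\tau_i(t),A_i(t))$ in slot $t$, where $\tau_i(t)$ is the processing time of its last delivered update. To fix initial conditions, every policy begins with an *opening round* in which the agents send one update each, back to back. An agent's cost is counted from its first delivery.

**Assumption 1 (Delay-Accuracy Trade-off).** The cost $J_i(\tau,A)\ge0$ is nonincreasing in $\tau$ and nondecreasing in the real variable $A>0$.

**Assumption 2 (Growth Order).** There is $d>0$ such that $J_i(\tau,\lambda A)\le\lambda^dJ_i(\tau,A)$ for all $i,\tau,A$ and all $\lambda\ge1$.

Nonnegative concave costs satisfy Assumption 2 with $d=1$. Polynomials of degree $d$ with nonnegative coefficients satisfy it with order $d$. Both assumptions are in force unless stated otherwise.

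> **Problem 1 (Constant and Adaptive Co-Design).** Minimize
> $$\sum_{i=1}^N\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{t\le n}J_i(\tau_i(t),A_i(t))$$
> over causal, possibly randomized policies. Let $\mathrm{OPT}(\boldsymbol\tau)$ be the infimum when agent $i$ always uses $\tau_i$, and let $\mathrm{OPT}_{\rm c}=\min_{\boldsymbol\tau}\mathrm{OPT}(\boldsymbol\tau)$. Let $\mathrm{OPT}_{\rm a}$ be the infimum when each update may have its own processing time.

The problem posed in [1] is that of attaining $\mathrm{OPT}_{\rm c}$. The *price of constant processing times* is $\mathrm{OPT}_{\rm c}/\mathrm{OPT}_{\rm a}$.

*Remark 1 (Waiting times).* In [1], a processed update may wait up to $\tau-1$ slots in a buffer. We have set this wait to zero. Restoring it at most doubles every age under constant processing times, so it raises $\mathrm{OPT}_{\rm c}$ by at most a factor $2^d$. It cannot lower $\mathrm{OPT}_{\rm a}$. The adaptive policies in our lower bounds use one processor per agent and never let an update wait. Our bounds on the price therefore also hold with exact waiting times.

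We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to positive factors depending only on $d$. The cost in the $x$-th slot after a delivery is
$$g_{i,\tau}(x)=J_i\big(\tau,\ \tau+r_i(\tau)-1+x\big),\tag{1}$$
which we define for all real $x\ge0$. For $g=g_{i,\tau}$ and $r=r_i(\tau)$, Assumption 2 gives
$$g(\lambda x)\le\lambda^dg(x)\qquad(\lambda\ge1),\tag{2}$$
$$g(x+y)\le(1+y/r)^dg(x)\qquad(y\ge0),\tag{3}$$
$$\sum_{x=1}^Lg(x)\ge\frac{L\,g(L)}{d+1}.\tag{4}$$
Here (3) uses $\tau+r-1\ge r$, and (4) follows by summing $g(x)\ge(x/L)^dg(L)$.

## III. A Blocking Formula

### A. From Periods to a Schedule

A *design* gives each agent a processing time $\tau_i$ and a real period $T_i>0$. Write $r_i=r_i(\tau_i)$, $g_i=g_{i,\tau_i}$ and $f_i=r_i/T_i$. The *load* is $\sum_if_i$, and the design is *feasible* if the load is at most one. With $G=\sum_ig_i$, define
$$S=\sum_ig_i(T_i),\qquad D=\sum_jf_j\,G(r_j),\qquad U=S+D.\tag{5}$$
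The term $S$ measures the cost of waiting for one's own turn. The term $D$ measures *blocking*: for a fraction $f_j$ of the time, all agents are sitting through a transmission of length $r_j$.

*Stretching* by $\lambda\ge1$ multiplies all periods by $\lambda$. It divides the load and $D$ by $\lambda$, and multiplies $S$ by at most $\lambda^d$. If a feasible design has $D\le\mu S$ with $\mu\ge1$, then stretching by $\mu^{1/(d+1)}$ gives a feasible design of value
$$U\le2\mu^{d/(d+1)}S,\tag{6}$$
where $S$ is taken before the stretch.

> **Algorithm 1: Random-Phase Scheduling**
> 1. If $f_0=1-\sum_{i\ge1}f_i$ is positive, add a dummy agent $0$ with $r_0=1$ and $T_0=1/f_0$. Its transmissions are idle slots.
> 2. Draw independent uniform phases $\xi_j\in[0,1)$. Give agent $j$ tokens with labels $(k+\xi_j)T_j$, for $k=0,1,\dots$
> 3. After the opening round, serve the tokens back to back in increasing order of label. Each token buys one transmission.

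**Lemma 1.** *For every feasible design, Algorithm 1 has cost at most $2^{(d+1)^2+1}U$.*

*Proof:* See Appendix A. ∎

### B. From a Policy to Periods

Fix any policy, constant or adaptive, whose cost is less than $V$. For every large $n$, some sample path has total cost at most $nV$ in slots $1,\dots,n$. Fix such a path, and treat a transmission that is unfinished at slot $n$ as idle time.

Index the delivered updates of all agents by $k$. Update $k$ has length $r_k$ and cost function $g_k$. The base station holds it during an interval $I_k\subseteq[1,n]$ of $L_k$ slots, which starts just after its transmission. By (4),
$$\sum_kL_k\,g_k(L_k)\le(d+1)nV.\tag{7}$$
For a nonnegative function $F$ of the length, put
$$\beta(F)=\frac1n\sum_kr_kF(r_k).\tag{8}$$

**Lemma 2 (Freezing at a typical slot).**

*(a) For every $F\ge0$ there is a feasible design with $S\lesssim V$ and $\sum_jf_jF(r_j)\le\beta(F)$, in which each agent has a processing time that it uses on the path.*

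*(b) Suppose that $F\le\sum_ig_{i,\tau_i}$ for all choices of processing times $\tau_i$ used on the path. Then $\beta(F)\le(d+2)V$ once $n$ is large enough.*

*Proof:* See Appendix B. ∎

**Theorem 1.** *For every $\boldsymbol\tau$, $\mathrm{OPT}(\boldsymbol\tau)\asymp\inf U$, where the infimum is over feasible designs with processing times $\boldsymbol\tau$.*

*Proof:* Lemma 1 gives one direction. For the other, apply Lemma 2 with $F=G$ to a policy that always uses $\boldsymbol\tau$, and let $V\downarrow\mathrm{OPT}(\boldsymbol\tau)$. ∎

Let $U^*$ be the infimum of $U$ over all feasible designs. Then $\mathrm{OPT}_{\rm c}\asymp U^*$.

## IV. The Price of Constant Processing Times

**Theorem 2.** *Let $d>0$ and $\gamma=d^2/(2d+1)$.*

*(a) Every instance satisfying Assumptions 1 and 2 has $\mathrm{OPT}_{\rm c}\lesssim R^{\gamma}\,\mathrm{OPT}_{\rm a}$.*

*(b) For every integer $R\ge2$, some such instance has $\mathrm{OPT}_{\rm c}\gtrsim R^\gamma\,\mathrm{OPT}_{\rm a}>0$. It has two agents with at most two processing times each. For $d=1$ its costs are concave.*

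The exponent has a simple explanation when $d=1$. Suppose that transmissions of length $R$ fill a fraction $1/K$ of the time, and that a careful update caps another agent's cost at $K$. An adaptive policy pays $K$ only during those transmissions, so its average cost is constant. An agent that is always careful pays $K$. If it is always quick, the best compromise between blocking and rarer long transmissions costs $\sqrt{R/K}$. These are equal at $K=R^{1/3}$.

Appendix D turns this into a proof of (b). Part (a) shows that more agents, more processing times and more lengths cannot make the loss worse.

### A. Proof of the Upper Bound

Take $V>\mathrm{OPT}_{\rm a}$ and a sample path as in Section III-B, with $n\ge2Nr_{\max}R^d$. Put $\Gamma=U^*/V$. It suffices to prove $\Gamma\lesssim R^\gamma$, and we may assume $\Gamma>0$.

Let $\Omega$ be the set of slots after the opening round, up to slot $n$. For $t\in\Omega$, let $b(t)$ be the length of the transmission occupying slot $t$, with $b(t)=0$ if the slot is idle. For $0<s\le r_{\max}$, define
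$$\mathcal B_s=\{t\in\Omega:b(t)\ge s\},\qquad p(s)=|\mathcal B_s|/n.$$

**Step 1.** We first freeze the policy during a long transmission, when every agent holds an update that must last at least $s$ slots. Conditioning on $\mathcal B_s$ could inflate both the cost and the load by $1/p(s)$. The next lemma shows that we need only pay this factor on the cost.

**Lemma 3 (Freezing at a blocked slot).** *If $p(s)>0$, there is a feasible design with $T_i\ge s$ for all $i$ and $S\lesssim V/p(s)$.*

*Proof:* See Appendix C. ∎

**Step 2.** This design satisfies
$$D\le G(r_{\max})\le(r_{\max}/s)^dG(s)\le(r_{\max}/s)^dS.$$
By (6), $U^*\lesssim(r_{\max}/s)^{d^2/(d+1)}V/p(s)$. Hence, for all $0<s\le r_{\max}$,
$$p(s)\lesssim\Gamma^{-1}(r_{\max}/s)^{d^2/(d+1)}.\tag{9}$$
So if every constant design is poor, long transmissions must be rare on the path.

**Step 3.** Since $d^2/(d+1)<d$, we can integrate (9):
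$$\frac1n\sum_{t\in\Omega}b(t)^d=d\int_0^{r_{\max}}s^{d-1}p(s)\,\mathrm ds\lesssim\frac{r_{\max}^d}{\Gamma}.$$
Let $F(x)=(x/r_{\min})^d$. The opening round contributes at most $Nr_{\max}R^d/n\le1$ to $\beta(F)$. Therefore
$$\beta(F)\lesssim1+R^d/\Gamma.\tag{10}$$

**Step 4.** Because long transmissions are rare, we can now freeze the policy at a typical slot. Apply Lemma 2(a) with this $F$. By (3), the resulting design has
$$G(r_j)\le(2r_j/r_{\min})^dG(0)\le2^dF(r_j)S,$$
so $D\le2^d\beta(F)S$. Since $S\lesssim V$, (6) and (10) yield
$$\Gamma\lesssim\big(1+R^d/\Gamma\big)^{d/(d+1)}.$$
If $\Gamma\ge R^d$, this gives $\Gamma\lesssim1$. Otherwise it gives $\Gamma^{(2d+1)/(d+1)}\lesssim R^{d^2/(d+1)}$. In both cases $\Gamma\lesssim R^\gamma$. ∎

*Remark 2 (Assumption 2 cannot be dropped).* Without it, the price is unbounded even for $R=1$. Take two agents, all lengths equal to 2, and an even $K\ge8$. Agent 1 has $\mathcal T_1=\{1,2\}$ and pays nothing at ages up to 4. At larger ages it pays $K$ if $\tau=1$ and $1$ if $\tau=2$. Agent 2 has $\mathcal T_2=\{1\}$ and pays 1 when its age exceeds $K$, and nothing otherwise.

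Always using $\tau_1=2$ costs at least $1/2$. If $\tau_1=1$ and agent 2 sends $y$ updates per slot, the cost is at least $2Ky+(1-Ky)\ge1$. An adaptive policy can poll agent 2 every $K-2$ slots, give agent 1 all other slots, and use $\tau=2$ only just before each poll. It pays $3/(K-2)$.

### B. When Constant Processing Times Suffice

Call the costs *$\kappa$-separable*, for $\kappa\ge1$, if there are numbers $P_i(\tau)\ge0$ and nondecreasing functions $\phi_i\ge0$ such that
$$P_i(\tau)+\phi_i(A)\le J_i(\tau,A)\le\kappa\big(P_i(\tau)+\phi_i(A)\big).\tag{11}$$
Processing then improves the initial accuracy of an update but has little effect on how fast it decays. Write $\Phi=\sum_i\phi_i$.

**Theorem 3.** *For $\kappa$-separable costs of growth order $d$, $\mathrm{OPT}_{\rm c}\lesssim\kappa\,\mathrm{OPT}_{\rm a}$, regardless of $R$.*

*Proof:* Let $g=g_{i,\tau}$ and $x>0$. The age in (1) is at most twice the larger of $\tau+r_i(\tau)-1$ and $x$. Thus $g(x)\le2^d(g(0)+J_i(\tau,x))$. Using (11) and $P_i(\tau)\le g(0)$, we get
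$$\phi_i(x)\le g(x)\le2^{d+1}\kappa\,\big(g(0)+\phi_i(x)\big).\tag{12}$$
By the left inequality, both parts of Lemma 2 apply with $F=\Phi$. For any $V>\mathrm{OPT}_{\rm a}$, they give a feasible design with $S\lesssim V$ and $\sum_jf_j\Phi(r_j)\lesssim V$. The right inequality gives $D\lesssim\kappa V$, and Lemma 1 completes the proof. ∎

## V. Choosing Constant Processing Times

### A. The Limit of a Single Price

The method of [1] charges a price $C$ per slot of channel use. Each agent minimizes its own time-average cost plus charges, as if it had the channel to itself. If $\bar J_i(C)$ is the resulting value, the price is tuned to maximize the dual function $\sum_i\bar J_i(C)-C$. This accounts for $S$ and the load, but not for $D$.

**Proposition 1.** *For every $d>0$ and integer $R\ge2$, there is a two-agent instance with 1-separable costs of growth order $d$ in which every dual-optimal price selects processing times $\boldsymbol\tau$ with $\mathrm{OPT}(\boldsymbol\tau)\gtrsim R^{d^2/(d+1)}\,\mathrm{OPT}_{\rm c}$.*

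*Proof:* See Appendix E. ∎

No scheduling policy can repair this choice, since $\mathrm{OPT}(\boldsymbol\tau)$ already assumes the best one.

### B. Length-Dependent Prices

Formula (5) suggests charging $C+G(r)$ per slot for a transmission of length $r$. The difficulty is that $G$ depends on the processing times being chosen. By (2), however, $G$ has few possible shapes up to a constant factor, so we can try them all.

An *option* $o$ for agent $i$ consists of $\tau\in\mathcal T_i$ and a channel share $f_o=2^{-m}$, where $m$ is an integer with $0\le m\le\lceil\log_2(NR^d)\rceil$. Write $r_o=r_i(\tau)$ and $g_o=g_{i,\tau}$. The option's period is $r_o/f_o$.

Let $s_l=2^lr_{\min}$ for $0\le l\le\lceil\log_2R\rceil$, and let $l(r)$ be the least $l$ with $s_l\ge r$. Set
$$V_0=\sum_i\min_\tau g_{i,\tau}(0),\qquad V_1=2(2NR)^dV_0.$$
A *price list* consists of numbers $C$ and $(H_l)$, each of the form $2^mV_0$ with $m\ge0$ an integer, such that $C,H_0\le2V_1$ and $1\le H_{l+1}/H_l\le2^{\lceil d\rceil}$. If $V_0=0$, the minimizing processing times have zero cost by (3), so we assume $V_0>0$.

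> **Algorithm 2: Length-Dependent Pricing**
> 1. For each price list, solve the following linear program over probability vectors $(x_{io})_o$, one per agent. Skip the list if the program is infeasible.
> $$\min\sum_{i,o}x_{io}\Big[g_o(r_o/f_o)+f_o\big(C+H_{l(r_o)}\big)\Big]\quad\text{s.t.}\quad\sum_{i,o}x_{io}\,g_o(s_l)\le H_l\ \ \forall l.\tag{13}$$
> 2. Regard the agents' options as independent draws from $x$. Fix them one at a time without increasing the conditional expectation of $U+C\sum_if_i$.
> 3. Stretch the design by $\lceil\sum_if_i\rceil$.
> 4. Among all lists, keep the design with the least $U$, and run Algorithm 1 on it.

Line 2 is the method of conditional expectations [11]. For running times, integers are written in binary, and costs take rational values computable in polynomial time at integer ages.

**Theorem 4.** *Fix $d>0$.*

*(a) Algorithm 2 computes its design in time polynomial in the input size and $R$. The resulting randomized policy has cost $\lesssim\mathrm{OPT}_{\rm c}$.*

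*(b) Suppose the costs are $\kappa$-separable and $\Phi$ is computable in polynomial time. Enumerate only $C$, and replace lines 1–2 by letting each agent minimize $g_o(r_o/f_o)+f_o(C+\Phi(r_o))$ over its options. Then the time is polynomial in the input size alone, and the cost is $\lesssim\kappa\,\mathrm{OPT}_{\rm c}$.*

*Proof:* See Appendix F. ∎

Part (b) keeps the decentralized structure of [1], with the charge $Cr$ per update replaced by $r(C+\Phi(r))$. No such polynomial-time rule exists for general costs unless P = NP.

**Theorem 5.** *For every constant $\alpha\ge1$, it is NP-hard to find $\boldsymbol\tau$ with $\mathrm{OPT}(\boldsymbol\tau)\le\alpha\,\mathrm{OPT}_{\rm c}$. This holds even for concave, piecewise linear costs satisfying Assumption 1.*

*Proof:* See Appendix G. ∎

## VI. Applications

### A. Mapping and Ride Sharing

**Setup.** In the mapping application of [1], each cell flips with probability $p$ per slot, and we take $0<p<1/2$. Suppose an update misreports a cell with probability $q=q(\tau)\le1/2$, nonincreasing in $\tau$. With $h$ the binary entropy, the cell's cost at age $A$ is
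$$h\big(\tfrac12(1-z)\big),\qquad z=(1-2q)(1-2p)^A.$$
In the ride-sharing application, with the queue-length estimate held fixed, the cost is $P_i(\tau)+A$.

**Results.** The expansion
$$h\big(\tfrac12(1-z)\big)=1-\frac1{\ln2}\sum_{m\ge1}\frac{z^{2m}}{2m(2m-1)}$$
shows that the mapping cost is increasing and concave in $A$. It is also the entropy of the XOR of two independent bits, with entropies $h(q)$ and $h(\frac12(1-(1-2p)^A))$. It therefore lies between half their sum and their sum. Summing over cells gives 2-separable costs with $d=1$. The ride-sharing cost is 1-separable with $d=1$.

In both applications, constant processing times thus lose only an absolute constant factor. The rule of Theorem 4(b) is within an absolute constant factor of the best adaptive policy.

### B. Tracking by Dead Reckoning

**Setup.** Agent 1 reports a velocity estimate whose error variance is $1/\tau$, and the base station extrapolates the position from it. This gives $J_1=A^2/\tau$. Let $R=w^4$ for an integer $w\ge2$, and take $\mathcal T_1=\{1,\dots,R\}$ and $r_1\equiv1$. Agent 2 sends bulky reports on a slow process, with $\mathcal T_2=\{1\}$, $r_2=R$ and $J_2=(A/w^9)^2$.

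**Results.** Use the adaptive cycle of Appendix D, with careful processing time $\ell=w^3$ and cycle length $w^9$. Per cycle, agent 1 pays $O(w^9+\ell^3+R^3/\ell)=O(w^9)$. Agent 2 pays $O(1)$ per slot. Hence $\mathrm{OPT}_{\rm a}=O(1)$.

A design with $T_2=yw^9$ has
$$U\ge\max\{\tau_1,\ y^2,\ w^3/(y\tau_1)\},$$
so $U^{5/2}\ge w^3$. By Theorem 1, constant processing times lose a factor $\Omega(R^{3/10})$ in this simple model.

## VII. Conclusion

For costs of growth order $d$ on a reliable, non-preemptive channel, the worst-case price of constant processing times is $\Theta_d(R^{d^2/(2d+1)})$. It is bounded when costs are separable, but grows polynomially in $R$ in examples where processing slows the decay of information.

We have not optimized the constants. Other open directions include the approximability of $\mathrm{OPT}_{\rm a}$ for non-separable costs, and base stations that fuse several past updates instead of using only the last one.

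## References

[1] V. Tripathi, L. Ballotta, L. Carlone, and E. Modiano, "Computation and communication co-design for real-time monitoring and control in multi-agent systems," arXiv:2108.03122, 2021.

[2] V. Tripathi and E. Modiano, "A Whittle index approach to minimizing functions of age of information," in *Proc. Allerton Conf.*, 2019.

[3] M. Bastopcu and S. Ulukus, "Age of information for updates with distortion: Constant and age-dependent distortion constraints," arXiv:1912.13493.

[4] M. K. C. Shisher, B. Ji, I-H. Hou, and Y. Sun, "Learning and communications co-design for remote inference systems: Feature length selection and transmission scheduling," arXiv:2308.10094, 2023.

[5] C. Kenyon and N. Schabanel, "The data broadcast problem with non-uniform transmission times," *Algorithmica*, vol. 35, 2003.

[6] K. Saurav and R. Vaze, "Scheduling to minimize age of information with multiple sources," arXiv:2204.02953, 2022.

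[7] Z. Zhao, V. Tripathi, and I. Kadota, "Scheduling policies for age minimization in wireless networks with mixed update sizes," arXiv:2503.23658, 2025.

[8] A. Mukherjee, J. Kuri, and C. Singh, "Lagrange index based scheduling for minimizing age of updates from heterogeneous sources," arXiv:2604.18077, 2026.

[9] G. H. Hardy and J. E. Littlewood, "A maximal theorem with function-theoretic applications," *Acta Math.*, vol. 54, 1930.

[10] H. P. Rosenthal, "On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables," *Israel J. Math.*, vol. 8, 1970.

[11] P. Raghavan, "Probabilistic construction of deterministic algorithms: Approximating packing integer programs," *J. Comput. Syst. Sci.*, vol. 37, 1988.

[12] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. ACM STOC*, 2014.

## Appendix

### A. Proof of Lemma 1

Fix an agent $i$, and write $g=g_i$ and $T=T_i$. Sums over $j$ include the dummy agent, so $\sum_jf_j=1$.

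Let $X$ be the number of slots between the deliveries bought by two consecutive tokens of $i$. It is the total length of the tokens whose labels lie in a half-open interval of length $T$. Given $\xi_i$, agent $j$ has $\lfloor T/T_j\rfloor$ or $\lceil T/T_j\rceil$ tokens there, with mean $T/T_j$, independently over $j$. The law of $X$ is thus the same for all such pairs of tokens. The cost of these $X$ slots is at most $Xg(X)$.

The tokens with labels up to $v$ take at least $\sum_jr_j(v/T_j-1)=v-\sum_jr_j$ slots. So only the first $n/T+O(1)$ tokens of $i$ can be served by slot $n$, where the $O(1)$ term is deterministic. The wait for the first token is bounded. Hence the average cost of agent $i$ is at most
$$c=\mathbb E[Xg(X)]/T,$$
which is finite because $X$ is bounded.

We bound $c$ by a Rosenthal-type argument [10]. Write $X=\sum_mX_m$ with independent terms $X_m\in\{0,r_{j(m)}\}$, where the terms belonging to agent $j$ have total mean $f_jT$. Then
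$$\mathbb E[Xg(X)]=\sum_m\mathbb E[X_m]\,\mathbb E\,g\big(r_{j(m)}+X-X_m\big)\le T\sum_jf_j\,\mathbb E\,g(r_j+X).$$
By (2), $g(r_j+X)\le2^d(g(r_j)+g(X))$. For $\lambda=2^{d+1}$ we also have
$$g(X)\le g(\lambda T)+\frac{Xg(X)}{\lambda T}.$$
Combining these inequalities,
$$c\le2^d\sum_jf_jg(r_j)+2^d\lambda^dg(T)+\frac c2.$$
Therefore $c\le2^{d+1}\sum_jf_jg(r_j)+2^{(d+1)^2}g(T)$. The dummy's term satisfies $f_0g(1)\le g(T)$, since $T\ge r_i\ge1$. Summing over $i$ proves the lemma. ∎

### B. Proof of Lemma 2

Let $\Omega$ be the set of slots after the opening round, up to slot $n$. For large $n$, $|\Omega|\ge n/2$.

**Part (a).** Choose $t$ uniformly from $\Omega$. If the base station holds update $k$ of agent $i$ in slot $t$, give agent $i$ the processing time of that update and the period $L_k$. Update $k$ is selected with probability at most $2L_k/n$. By (7), (8) and $\sum_kr_k\le n$,
$$\mathbb E\,S\le2(d+1)V,\qquad\mathbb E\sum_jf_j\le2,\qquad\mathbb E\sum_jf_jF(r_j)\le2\beta(F).$$
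By Markov's inequality, for some $t$ all three quantities are at most four times these bounds. Stretch that design by 8.

**Part (b).** Consider a transmission of length $r$ inside $\Omega$. No held update changes during it. In its $y$-th slot, each agent is at least $y$ slots into its holding interval. By (4), the total cost of these $r$ slots is at least $rF(r)/(d+1)$. Transmissions are disjoint, so those inside $\Omega$ contribute at most $(d+1)V$ to $\beta(F)$. The opening round contributes $O(1/n)$. ∎

### C. Proof of Lemma 3

Write $\mathcal B=\mathcal B_s$, and consider only updates $k$ for which $I_k$ meets $\mathcal B$. Held updates change only between transmissions. So $I_k$ contains an entire transmission of length at least $s$, and $L_k\ge s$. Define
$$\theta_k=\frac{|I_k\cap\mathcal B|}{L_k}\in(0,1],\qquad\widehat T_k=(L_k+r_k)\,\theta_k^{-1/d}\ge s.$$
Choose $t$ uniformly from $\mathcal B$. If the base station holds update $k$ of agent $i$ in slot $t$, give agent $i$ its processing time and the period $\widehat T_k$. Update $k$ is selected with probability $\theta_kL_k/|\mathcal B|$.

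**Cost.** By (2) and (3), $g_k(\widehat T_k)\le2^d\theta_k^{-1}g_k(L_k)$. With (7), this gives
$$\mathbb E\,S\le\frac{2^d}{|\mathcal B|}\sum_kL_kg_k(L_k)\le\frac{2^d(d+1)V}{p(s)}.$$

**Load.** Put $q=1+1/d$. Then
$$\mathbb E\sum_if_i=\frac1{|\mathcal B|}\sum_k\frac{L_kr_k}{L_k+r_k}\,\theta_k^q\le\frac1{|\mathcal B|}\sum_k\min\{L_k,r_k\}\,\theta_k^q.$$
For $1\le t\le n$, define the one-sided maximal function
$$M(t)=\max_{m\ge1}\frac{|\mathcal B\cap\{t,\dots,t+m-1\}|}{m}.$$
Suppose $t$ is among the last $\min\{L_k,r_k\}$ slots in which update $k$ is transmitted. The interval from $t$ to the end of $I_k$ has at most $2L_k$ slots and contains $I_k\cap\mathcal B$. Hence $M(t)\ge\theta_k/2$. Distinct updates are transmitted in disjoint slots, so
$$\mathbb E\sum_if_i\le\frac{2^q}{|\mathcal B|}\sum_tM(t)^q.$$

It remains to apply the maximal inequality [9], whose proof is short in this case. Fix $y\in(0,1]$. Repeatedly take the first uncovered slot with $M(t)\ge y$, and cover it by an interval attaining $M(t)$. These intervals are disjoint, and $\mathcal B$ fills at least a fraction $y$ of each. Thus $|\{t:M(t)\ge y\}|\le|\mathcal B|/y$, and
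$$\sum_tM(t)^q=\int_0^1qy^{q-1}\,|\{t:M(t)\ge y\}|\,\mathrm dy\le\frac q{q-1}|\mathcal B|=(d+1)|\mathcal B|.$$
The expected load is therefore at most $2^q(d+1)$.

By Markov's inequality, for some $t$ both $S$ and the load are at most three times their bounds. Stretching by $3\cdot2^q(d+1)$ gives the required design. ∎

### D. Proof of Theorem 2(b)

Let $\ell=\lceil R^{d/(2d+1)}\rceil$ and $K=\ell^d$. Then $2\le\ell\le R$ and $K\asymp R^\gamma$.

Agent 1 has $\mathcal T_1=\{1,\ell\}$, $r_1\equiv1$, and
$$J_1(1,A)=A^d,\qquad J_1(\ell,A)=\min\{A,\ell\}^d.$$
Call its two kinds of update *quick* and *careful*. Agent 2 has $\mathcal T_2=\{1\}$, $r_2=R$ and $J_2(1,A)=(A/(KR))^d$. Both assumptions hold. Since $J_1\ge1$ at all attainable ages, $\mathrm{OPT}_{\rm a}>0$.

**An adaptive policy.** Repeat a cycle of $\Lambda=\lceil4KR\rceil$ slots. Agent 1 sends a quick update in every slot, processing each in the preceding slot, except for one interruption per cycle. Suppose the last quick update before it is sent in slot $t$.

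1. Agent 1 processes a careful update in slots $t,\dots,t+\ell-1$ and sends it in slot $t+\ell$.
2. Agent 2 transmits during the next $R$ slots.
3. Quick updates resume.

The last quick update is held for $\ell$ slots, and the careful update for $R+1$ slots. Per cycle, agent 1 pays at most
$$2^d\Lambda+\ell(\ell+1)^d+(R+1)K\lesssim\Lambda.$$
The age of agent 2 never exceeds $R+\Lambda\le6KR$. Hence $\mathrm{OPT}_{\rm a}\lesssim1$.

**Constant processing times.** A design with $\tau_1=\ell$ has $U\ge K$. For a design with $\tau_1=1$, write $T_2=yKR$. Then
$$U\ge g_2(T_2)\ge y^d,\qquad U\ge f_2\,g_1(R)\ge\frac{R^d}{yK}.$$
So $U^{(d+1)/d}\ge R^d/K\asymp R^{d(d+1)/(2d+1)}$, which gives $U\gtrsim R^\gamma$. Theorem 1 completes the proof. ∎

### E. Proof of Proposition 1

Agent 1 has $\mathcal T_1=\{1\}$, $r_1=1$ and $J_1=A^d$. Agent 2 has $\mathcal T_2=\{1,2\}$, $r_2(1)=1$, $r_2(2)=R$, and
$$J_2(1,A)=3\cdot6^d+(A/R)^d,\qquad J_2(2,A)=(A/R)^d.$$
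Alternating the agents with $\tau_2=1$ shows that $\mathrm{OPT}_{\rm c}\lesssim1$.

In the decoupled problems, agent 1 may use period 4, and agent 2 may use $\tau_2=2$ with period $4R$. Each then has value at most $6^d+C/4$. The dual function is therefore at most $2\cdot6^d-C/2$. It is at least $-C$, so its supremum is nonnegative, and every maximizer has $C\le4\cdot6^d$. At such a price, $\tau_2=2$ has value at most $2\cdot6^d$, while $\tau_2=1$ has value at least $3\cdot6^d$. Agent 2 selects $\tau_2=2$.

Every design with $\tau_2=2$ and $T_2=yR$ has
$$U\ge\max\{y^d,R^d/y\}\ge R^{d^2/(d+1)}.$$
Now apply Theorem 1. ∎

### F. Proof of Theorem 4

**A reference design.** Every design has $U\ge V_0$. Choose the processing times attaining $V_0$ and set all periods to $Nr_{\max}$. This design is feasible, and by (3) it has $D\le S\le(2NR)^dV_0$. We can therefore fix a feasible design of value
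$$U_0=S_0+D_0\le\min\{2U^*,V_1\}.$$
Let $G$ be its function from (5). Then $V_0\le G(r_{\min})\le S_0$.

Round each of its channel shares $f_j$ up to the nearest allowed share $f_j'$. Then $f_j'\le2f_j+1/(NR^d)$, and no period increases. The rounded design has $S\le S_0$, load at most 3, and
$$\sum_jf_j'G(r_j)\le2D_0+R^{-d}G(r_{\max})\le2D_0+G(r_{\min})\le2U_0.\tag{14}$$

**Part (a).** There are $O_d\big(\log^2(2NR)\,R^{\log_2(\lceil d\rceil+1)}\big)$ price lists, and each linear program has polynomial size. Every term of $U+C\sum_if_i$ involves at most two agents, so the conditional expectations are computable in polynomial time. This proves the running time.

Obtain $C$ and $H_l$ by rounding $U_0$ and $G(s_l)$ up to the form $2^mV_0$. By (2), this is a price list. The rounded reference design is feasible for (13), and
$$H_{l(r)}\le2G(2r)\le2^{d+1}G(r).$$
By (14), the optimal value $Z$ of (13) is at most $(1+6+2^{d+2})U_0$.

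Now draw the options independently from an optimal $x$. For each $j$, independence and the constraints of (13) give
$$\sum_{i\ne j}\mathbb E\big[f_j\,g_i(r_j)\big]\le\mathbb E\big[f_jH_{l(r_j)}\big].$$
The remaining term satisfies $f_jg_j(r_j)\le g_j(T_j)$, because $f_j\le1$. Hence
$$\mathbb E\Big[U+C\sum_if_i\Big]\le2Z.$$
Line 2 therefore yields $U\lesssim U_0$ and, since $C\ge U_0$, a load $\lesssim1$. Line 3 makes the design feasible with $U\lesssim U_0$. Lemma 1 and Theorem 1 bound the cost of the returned policy by a constant times $\mathrm{OPT}_{\rm c}$.

**Part (b).** There are $O_d(\log(2NR))$ values of $C$ and polynomially many options. Take $C\in[U_0,2U_0)$. Since $\Phi\le G$, (14) shows that the agents' objectives sum to at most $9U_0$ at the rounded reference design. The options they select therefore satisfy
$$S\le9U_0,\qquad\sum_jf_j\le9,\qquad\sum_jf_j\Phi(r_j)\le9U_0.$$
By (12), $U\lesssim\kappa U_0$. Stretch and conclude as in part (a). ∎

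### G. Proof of Theorem 5

Set Cover is NP-hard to approximate within any constant factor [12]. Take an instance with $\nu$ elements, sets indexed by $a=1,\dots,m$, and optimum $k^*\ge1$. Put
$$W=\nu m^2,\qquad Q=3W(\nu+m)^2,\qquad q_a=Q^a.$$
Create one agent for each element and one for each set.

- The agent of element $e$ may use processing time $a$ for any set $a$ containing $e$. Its length is then $q_a^2$, and its cost is $\min\{A/(\nu q_a^3),\,m\}$.
- The agent of set $a$ always has length 1. It is either *quick*, with $\tau=1$ and cost $W\min\{A/q_a,q_a\}$, or *careful*, with $\tau=q_a^2$ and cost equal to the minimum of the quick cost and 1.

All numbers have polynomially many bits. The lengths are monotone in $\tau$, and the costs are concave, piecewise linear and satisfy Assumption 1. Thus Theorem 1 applies with $d=1$.

**From a cover to a design.** Make the sets of an optimal cover careful and the others quick, all with period $2m$. Each element uses a set $a$ of the cover that contains it, with period $q_a^3$. The load is at most $1/2+\nu/Q\le1$.

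The elements contribute at most 3 to $S$, the quick sets at most $3m^2W/Q\le1$, and the careful sets at most $k^*$. So $S\le k^*+4$. Transmissions by set agents contribute at most $G(1)\le S$ to $D$.

Now let $j$ be an element agent using set $b$, so that $f_j=1/q_b$. If $i$ is an element or a careful set, then $f_jg_i(r_j)\le m/Q$. If $i$ is a quick set $a$, then $a\ne b$ and
$$f_jg_i(r_j)\le2W\min\{q_b/q_a,\ q_a/q_b\}\le2W/Q.$$
These terms total at most $2W\nu(\nu+m)/Q\le1$. Hence $U^*\le2k^*+9\le11k^*$.

**From processing times to a cover.** Fix any $\boldsymbol\tau$. Each careful set agent contributes 1 to $S$, whatever its period. If the careful sets form a cover, output them.

Otherwise some element uses a set $a$ whose agent is quick. If that element has period $T$, then
$$U\ge\min\Big\{\frac T{\nu q_a^3},\,m\Big\}+\frac{Wq_a^3}{T}\ge m,$$
as one sees by comparing $T$ with $m\nu q_a^3$. In this case output all $m$ sets.

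Either way, the cover has size at most the infimum of $U$ over feasible designs with processing times $\boldsymbol\tau$. If $\mathrm{OPT}(\boldsymbol\tau)\le\alpha\,\mathrm{OPT}_{\rm c}$, Theorem 1 bounds this infimum by $O(\alpha)U^*=O(\alpha)k^*$. This is a constant-factor approximation for Set Cover. ∎
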